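# Only the Shapley Value Divides Welfare Truthfully in Networks with Private Link Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, welfare is produced jointly by the seller, the winners and the agents who connect them. Gu, Ge, Zhang and Zhao proposed the Shapley value as the benchmark for dividing this welfare, and approximated it because of its apparent conflict with incentive compatibility. This raises a more basic question: which divisions of the optimal welfare can a truthful mechanism deliver at all?

We answer it for network markets in which every agent, sellers included, can hide her links and has a private, possibly large, cost for using each of them. Mechanisms may randomize and may run a deficit. We prove that if a mechanism is truthful in expectation, and the expected utilities in each connected component add up to that component's optimal welfare, then every agent receives exactly her Shapley value at every type profile. No symmetry, additivity, null-player, continuity or measurability assumption is needed, and a simple mechanism meets both conditions. The theorem covers combinatorial diffusion auctions with link costs, matching markets and trading networks. It is stable under small errors in the total. It also holds on public networks, if each self-contained group receives its own optimal welfare. The proof turns the incentive constraints into partial differential equations and applies Holmgren's uniqueness theorem.

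## 1 Introduction

Diffusion auctions (Li et al. 2017) sell items through a social network whose links are private information. The market grows only if its participants reveal their neighbors, so the designer must decide how to share the welfare between those who value the items and those who provide the connections.

Gu et al. (2024) approached this in two stages. They first chose a division of the optimal welfare on grounds of fairness, namely the Shapley value, which they call the *Shapley contribution*. They then looked for an incentive compatible (IC) auction whose utilities approximate it. Their auction guarantees each buyer a $1/(k+1)$ fraction of her Shapley contribution when selling $k$ identical items.

This approach treats the division as the designer's choice and incentives as an obstacle to it. A designer with other priorities might prefer the core, an equal split, or a rule that favors the seller. If she may subsidize the market and randomize the outcome, she would seem to have many options.

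We show that she has exactly one, as soon as using a link has a private cost for each of its members, such as the effort of forwarding an item. In that setting, **an IC mechanism that distributes the optimal welfare of each connected component must give every agent her Shapley contribution.** Of the four requirements that Gu et al. place on a fair division, the first says that the welfare is distributed in full. In our model, the other three follow from it and from incentives.

Two agents show where this comes from. Suppose their link creates a value of $1$ and their costs are $a$ and $b$. Let $x(a,b)$ be the probability that the link is used. The envelope formula gives $\partial_a u_1=-x=\partial_b u_2$. If also $u_1+u_2=(1-a-b)^+$, then $u_1-u_2$ is constant along the direction $(1,1)$. It is zero when the costs are prohibitive, so the surplus is always split equally.

Larger networks raise three difficulties. The resulting equation has higher order, and it cannot be solved by following lines. Nothing has been assumed about agents who contribute nothing. Finally, differential equations give conclusions only almost everywhere, whereas the original diffusion auction is the corner where all costs are zero. Our proof deals with each of these.

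### 1.1 Our Contributions

We work in a network market with private link costs, where a link exists if all its members report it. Sellers are strategic, and payments go through a platform that may run a deficit.

1. We prove that IC and full distribution of each component's optimal welfare force the Shapley contributions at every profile (Theorem 2). This is our main result. It holds on every domain of valuations, even if the valuations are public.
2. We give a mechanism with both properties, for any number of sellers and arbitrary valuations (Theorem 1). The two properties therefore characterize the Shapley value.
3. We prove the same uniqueness when links cannot be hidden, provided that every self-contained group receives its own optimal welfare (Theorem 3).
4. We show that distributing nearly the optimal welfare forces nearly the Shapley contributions (Theorem 4). The tolerance depends only on the desired accuracy and the number of agents, although we obtain no explicit rate.

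### 1.2 Related Work

**Diffusion Auctions.** The mechanism of Li et al. (2017) rewards only cut-points, and Zhang, Zhao and Zhang (2020) extended rewards to more buyers. Gu et al. (2024), our starting point, introduced Shapley fairness. Their model has no link costs and a non-strategic seller, and our uniqueness theorem needs the richer model. Weighted links appear in Li et al. (2019). Private link costs appear in the cost-sharing model of Zhang et al. (2023), where a Shapley-based rule is shown not to be truthful.

**Characterizations of the Shapley Value.** The classical characterizations assume an equity or structural axiom (Shapley 1953; Young 1985; Hart and Mas-Colell 1989). The closest to ours is that of Myerson (1977), extended by Myerson (1980) and Jackson and Wolinsky (1996). It assumes that each component shares its worth and that the members of a link gain equally from it. The Shapley contribution is the resulting *Myerson value*, and we borrow Myerson's induction on links. We do not assume equal gains, and IC alone does not imply them, as a posted price shows. Qin (1996) and Gopalakrishnan, Marden and Wierman (2014) obtain Shapley-type rules from the existence of potentials or pure equilibria under complete information.

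**The Shapley Value in Mechanisms.** Bargaining procedures implement the Shapley value under complete information (Gul 1989; Pérez-Castrillo and Wettstein 2001; Funaki et al. 2026). Paying it is truthful when reports can be verified (Greco and Scarcello 2012), or when agents can only understate capacities (Huang et al. 2025). These works do not show that truthfulness forces it. Our mechanism combines VCG with the random-partition formula of Casajus (2014); see also Casajus, Funaki and Huettner (2024). The uniqueness theorems of Green and Laffont (1977), Holmström (1979) and Myerson (1981) start from a given allocation rule. In ours, the allocation rule is unknown and only the sum of the utilities is given.

## 2 Preliminaries

Let $V$ be a set of $n$ agents. Let $\mathcal E$ be a family of possible *links*, each a subset of $V$ with at least two members. In a social network, all links have two members.

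Each link has a finite set of *deals*, including an idle deal $0$. An *outcome* $\pi=(\pi_e)_{e\in\mathcal E}$ selects a deal on every link, and it *uses* $e$ if $\pi_e\ne0$. Agent $i$'s part of the outcome is $\pi_i=(\pi_e)_{e\ni i}$. It must lie in a public set $X_i$, which contains $0$.

Agent $i$ has a private type $\theta_i=(v_i,r_i,c_i)$. Here $v_i:X_i\to\mathbb R$ is her valuation, with $v_i(0)=0$, and $r_i$ is the set of her links. She bears a cost $c_{ie}\ge0$ when $e\in r_i$ is used. We write $c_{ie}=\infty$ for $e\notin r_i$. Her net value is

$$w_i(\pi)=v_i(\pi_i)-\sum_{e\ni i:\ \pi_e\ne0}c_{ie}.$$

Her type space $\Theta_i$ may be any set of types that is **closed under raising a cost**, to any larger value including $\infty$. She may report any $\theta_i'\in\Theta_i$ with $r_i'\subseteq r_i$.

For a profile $\theta\in\prod_i\Theta_i$, the network $E(\theta)$ consists of the links listed by all their members. A *component* is a maximal set of agents connected by these links, possibly a single agent. For $B\subseteq V$, let $\Pi(\theta,B)$ be the set of outcomes that use only links of $E(\theta)$ contained in $B$. The optimal social welfare of $B$ is

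$$\mathsf{SW}^*(\theta,B)=\max_{\pi\in\Pi(\theta,B)}\sum_{i\in B}w_i(\pi).$$

It is nonnegative, monotone in $B$, and zero on singletons.

**Definition 1.** The *Shapley contribution* of agent $i$ is

$$\phi_i(\theta)=\sum_{B\ni i}\frac{(|B|-1)!\,(n-|B|)!}{n!}\Big[\mathsf{SW}^*(\theta,B)-\mathsf{SW}^*(\theta,B\setminus\{i\})\Big].$$

Call $C\subseteq V$ *self-contained* at $\theta$ if

$$\mathsf{SW}^*(\theta,B)=\mathsf{SW}^*(\theta,B\cap C)+\mathsf{SW}^*(\theta,B\setminus C)\quad\text{for all }B\subseteq V.$$

Every component is self-contained, because an agent's constraints and net value involve only her own links. In any order of the agents, the marginal contributions of the members of a self-contained set $C$ telescope. Hence

$$\sum_{i\in C}\phi_i(\theta)=\mathsf{SW}^*(\theta,C).\tag{1}$$

**Definition 2.** A *mechanism* maps each reported profile $\theta'$ to a lottery over $\Pi(\theta',V)$ and to expected payments $p_i(\theta')\in\mathbb R$, made to the platform. An agent's utility is her expected net value minus her expected payment. We write $u_i(\theta)$ for her utility when $\theta$ is reported and $\theta_i$ is her true type.

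**Definition 3.** A mechanism is *incentive compatible* (IC) if reporting her true type maximizes each agent's utility, whatever the others report. It is *individually rational* (IR) if $u_i(\theta)\ge0$ for all $i$ and $\theta$.

**Definition 4.** A mechanism is *fully distributing* (FD) if, for every $\theta$ and every component $C$ of $E(\theta)$,

$$\sum_{i\in C}u_i(\theta)=\mathsf{SW}^*(\theta,C).$$

FD says that the utilities form some division of the optimal welfare. It does not require an optimal outcome or a balanced budget. Under FD, the platform's expected subsidy equals the expected loss of welfare.

*Remark.* The model includes the following markets.

- **Combinatorial diffusion auctions.** A deal on an edge specifies which items are handed over in each direction. The set $X_i$ requires that $i$'s final holding of each item (owned, plus received, minus handed on) is $0$ or $1$. Her valuation depends on her final bundle. Suppose one seller owns all items and values them at zero, and all link costs are zero. Then $\mathsf{SW}^*$ and $\phi$ are those of Gu et al.
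- **Matching markets and trading networks** (Hatfield et al. 2013). A deal is a match, or a set of trades between two agents. If valuations on $X_i$ are unrestricted, link costs add nothing to the model, because $w_i$ is itself a valuation.
- **Superadditive games.** Let $g$ be superadditive and zero on singletons. Make every coalition $e$ of size at least two a link, worth $g(e)/|e|$ to each member, and let each agent use at most one link. At zero costs, $\mathsf{SW}^*(\theta,\cdot)=g$.

## 3 Truthful Division of the Social Welfare

We first show that IC and FD are compatible, using the *Random Cycle Mechanism* (RCM). We then prove that every mechanism with these properties gives the same utilities.

### 3.1 The Definition of RCM

RCM splits the agents at random and runs VCG (Vickrey 1961; Clarke 1971; Groves 1973) in each part. Let $w_j'$ denote reported net values.

> **Algorithm 1: Random Cycle Mechanism**
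>
> 1. Draw a uniformly random bijection $V\to V$. Its cycles partition $V$.
> 2. For each part $B$, carry out an outcome $\pi^B\in\Pi(\theta',B)$ that attains $\mathsf{SW}^*(\theta',B)$.
> 3. Charge each $i\in B$ the amount $\mathsf{SW}^*(\theta',B\setminus\{i\})-\sum_{j\in B\setminus\{i\}}w_j'(\pi^B)$.

The outcomes $\pi^B$ involve disjoint sets of agents, so they can be carried out together.

**Example 1.** A seller $s$ has one item on the chain $s$–$A$–$B$. The buyers' values are $6$ and $12$, and all costs are zero. Two of the six bijections are 3-cycles, and they give $(s,A,B)$ the utilities $(12,12,6)$. The transposition of $s$ and $A$ gives $(6,6,0)$. The other three give nothing. The expected utilities are $(5,5,2)$, which are the Shapley contributions.

### 3.2 IC, IR and Fairness Analysis

**Theorem 1.** *RCM is IC, IR and FD, and it gives $u_i(\theta)=\phi_i(\theta)$ for all $i$ and $\theta$.*

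*Proof.* Fix the bijection and let $B$ be the part containing $i$. Her utility is

$$w_i(\pi^B)+\sum_{j\in B\setminus\{i\}}w'_j(\pi^B)-\mathsf{SW}^*(\theta',B\setminus\{i\}).$$

The last term does not depend on her report. Every report leads to an outcome in $\Pi((\theta_i,\theta'_{-i}),B)$, and the truthful report maximizes the remaining terms over this set. This proves IC.

Her truthful utility is her marginal contribution to $B$, which is nonnegative. This proves IR.

Exactly $(|B|-1)!\,(n-|B|)!$ bijections have $B$ as the part containing $i$. So her expected utility is $\phi_i$, and (1) gives FD. ∎

### 3.3 Uniqueness Analysis

**Theorem 2.** *In the model of Section 2, every IC and FD mechanism satisfies $u_i(\theta)=\phi_i(\theta)$ for every agent $i$ and every profile $\theta$.*

We first collect the facts that the proof uses. Fix $\theta$ and a number $K>0$ with $K\ge\mathsf{SW}^*(\theta,V)$. Let $I=\{(i,e):i\in e\in\mathcal E\}$. For $z\in[0,\infty]^I$, let $\theta+z$ be the profile in which each cost $c_{ie}$ is raised by $z_{ie}$. We use the following notation.

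- $u_i(z)$ and $\phi_i(z)$ are evaluated at $\theta+z$, and $D_i=u_i-\phi_i$.
- $x_e(z)$ is the probability that $e$ is used at $\theta+z$.
- $\mathbf 1_{ie}$ is a unit vector, and $z^{ie}$ is $z$ with coordinate $(i,e)$ set to $\infty$.
- $E(z)$ is the set of links whose coordinates in $z$ are all finite.
- A link $e$ is *dead* at $z$ if $z_{ie}\ge K$ for some $i\in e$.

For all $z$, all links $e$, all $i,j\in e$ and all $l\in V$, we have:

**(F1)** $0\le x_e\le1$, and $u_i(z+h\mathbf 1_{ie})\ge u_i(z)-h\,x_e(z)$ whenever $z_{ie}<\infty$ and $-z_{ie}\le h<\infty$.

**(F2)** For $0\le h<\infty$, we have $|\phi_l(z+h\mathbf 1_{ie})-\phi_l(z)|\le h$ and

$$\phi_i(z+h\mathbf 1_{ie})-\phi_i(z)=\phi_j(z+h\mathbf 1_{je})-\phi_j(z).$$

**(F3)** $u_i(z)\ge u_i(z^{ie})$. If $e$ is dead at $z$, then $\phi_i(z)=\phi_i(z^{ie})$.

**(F4)** $\sum_{l\in C}D_l(z)=0$ for every component $C$ of $E(z)$.

**(F5)** The functions $u_l$ and $\phi_l$ are bounded.

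For (F1), an agent whose cost has changed by $h$ can still make her old report. Applying (F1) in both directions also shows that $u_i$ is 1-Lipschitz in each of $i$'s own finite coordinates.

For (F2), raising a cost by $h$ lowers every coalition's welfare by an amount in $[0,h]$, which gives the bound. The change in the coalitional game is the same whether $c_{ie}$ or $c_{je}$ is raised. It vanishes on coalitions that do not contain $e$, so it is symmetric in $i$ and $j$. This gives the equality.

For (F3), agent $i$ can hide $e$. An outcome that uses a dead link has welfare at most $\mathsf{SW}^*(\theta,V)-K\le0$, so deleting dead links changes no coalition's optimum.

Fact (F4) follows from FD and (1), since a component of $E(z)$ is a union of components of $E(\theta+z)$. For (F5), an agent who hides all her links gets zero by FD. Hence $u_l\ge0$, and then $u_l\le K$ by FD. Also $0\le\phi_l\le K$.

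We prove Theorem 2 through two propositions. The first is analytic. For a finite set $J$, write $\Omega_J=(0,\infty)^J$, which is a single point of unit mass if $J=\emptyset$. Derivatives are taken in the sense of distributions on $\Omega_J$, so no condition is imposed on its boundary.

**Proposition 1.** *Let $H$ be a finite graph. For each vertex $j$, let $f_j\in L^\infty(\Omega_J)$ vanish outside a bounded set, and suppose $\sum_jf_j=0$. Suppose that for each edge $jk$ there are $a,b\in J$ with $\partial_af_j=\partial_bf_k$. Then all $f_j$ are zero if either*

*(i) $H$ is connected, or*

*(ii) every component of $H$ has a vertex $j$ with $f_j\ge0$.*

The second proposition treats a fixed network. Its case (b) is needed only in Section 4.

**Proposition 2.** *Let $E$ be a set of links inside $C\subseteq V$ that connects $C$. Let $z$ range over finite nonnegative vectors indexed by $\{(i,e):i\in e\in E\}$. Suppose that functions $u_i,\phi_i$ $(i\in C)$ and $x_e$ $(e\in E)$ satisfy (F1), (F2), (F5) and $\sum_{i\in C}D_i=0$. Then every $D_i$ vanishes at every $z$ if either*

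*(a) $D_i(z)\ge0$ whenever $i$ belongs to a link of $E$ that is dead at $z$, or*

*(b) $\sum_{i\in B}D_i(z)=0$ whenever $B\subseteq C$ and all links of $E$ meeting both $B$ and $C\setminus B$ are dead at $z$.*

We use one external result.

**Holmgren's theorem** (Hörmander 1990, Theorem 8.6.5). *Let $P$ be a homogeneous polynomial, and let $f$ be a distribution with $P(\partial)f=0$ near a point $z^*$. Let $q$ be a smooth real function with $P(\nabla q(z^*))\ne0$. If $f$ vanishes on $\{q>q(z^*)\}$ near $z^*$, then $f$ vanishes in a neighborhood of $z^*$.*

*Proof of Proposition 1.* If $H$ has no edges, the claim is immediate, so assume it has one. Choose a root in each component. In case (ii), choose a root whose function is nonnegative. Let $\rho(j)$ be the root of $j$'s component.

For each $j$ there are multi-indices $\alpha,\beta$ of equal order with $\partial^\alpha f_j=\partial^\beta f_{\rho(j)}$. This follows by induction along a path from the root: if it holds for $k$, and $\partial_af_j=\partial_bf_k$, then

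$$\partial_a\partial^\alpha f_j=\partial_b\partial^\alpha f_k=\partial_b\partial^\beta f_{\rho(j)}.$$

By differentiating further, we may use the same $\alpha$, of some order $d\ge1$, for all $j$. Thus $\partial^\alpha f_j=\partial^{\beta_j}f_{\rho(j)}$ with $|\beta_j|=d$. Applying $\partial^\alpha$ to $\sum_jf_j=0$ gives

$$\sum_j\partial^{\beta_j}f_{\rho(j)}=0.\tag{2}$$

It suffices to show that the functions at the roots vanish. Indeed, if $f_k=0$ and $jk$ is an edge, then $\partial_af_j=0$ for some $a$. Since $f_j$ has bounded support, $f_j=0$.

*Case (i).* There is a single root, with function $f$. Equation (2) reads $P(\partial)f=0$, where $P(\xi)=\sum_j\xi^{\beta_j}$. This polynomial is homogeneous and is positive on $\Omega_J$.

Suppose $f\ne0$, and let $q(z)=\prod_{a\in J}z_a$. The support of $f$ is bounded and closed in $\Omega_J$, and $q$ vanishes on the boundary of $\Omega_J$. So $q$ attains its maximum over the support at some $z^*\in\Omega_J$. Then $f$ vanishes on $\{q>q(z^*)\}$. All entries of $\nabla q(z^*)$ are positive, so $P(\nabla q(z^*))>0$. By Holmgren's theorem, $z^*$ is not in the support of $f$, a contradiction.

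*Case (ii).* Fix $\eta>0$. Take a smooth function $g$ that vanishes on $(-\infty,\eta]$ and has $g,g',\dots,g^{(d)}>0$ on $(\eta,\infty)$. One is obtained by integrating $d$ times a smooth nonnegative function that is positive exactly on $(\eta,\infty)$.

Put $\psi(z)=\prod_ag(z_a)$. After a cutoff far outside the supports of the $f_j$, this is a test function on $\Omega_J$. Testing (2) against it and cancelling the common sign $(-1)^d$ gives

$$\sum_j\int f_{\rho(j)}\,\partial^{\beta_j}\psi=0.$$

Every integrand is nonnegative, and $\partial^{\beta_j}\psi>0$ on $(\eta,\infty)^J$. Hence the functions at the roots vanish on that set. Since $\eta$ is arbitrary, they vanish on $\Omega_J$. ∎

*Proof of Proposition 2.*

**Step 1: averaging.** The functions $u_i$ and $x_e$ need not be measurable, so we average them on grids. For a function $f$ of bounded support on $\Omega_J$, put

$$S_m(f)=m^{-|J|}\sum_{z\in\{1/m,\,2/m,\dots\}^J}f(z).$$

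Fix a free ultrafilter $\mathcal U$ on the positive integers. For bounded $f$, the map $\psi\mapsto\lim_{\mathcal U}S_m(f\psi)$ is linear on test functions and is bounded by $\sup|f|\int|\psi|$. So there is a unique $\tilde f\in L^\infty(\Omega_J)$ with

$$\lim_{\mathcal U}S_m(f\psi)=\int\tilde f\psi\quad\text{for all }\psi\in C_c^\infty(\Omega_J).$$

The map $f\mapsto\tilde f$ is linear, preserves inequalities and fixes continuous functions. If $f$ vanishes on an open set, so does $\tilde f$. For $J=\emptyset$, the map is the identity.

**Step 2: the equations on a slice.** Let $L\subseteq E$ and $R\subseteq C$. We call the agents in $R$ *frozen*, and we call the coordinates in

$$J=\{(j,e):e\in L,\ j\in e\setminus R\}$$

*free*. An *$(L,R)$-slice* is obtained by fixing all other coordinates at any values that make every link of $E\setminus L$ dead. On a slice, tildes refer to the free coordinates. By (F2), $\tilde\phi_i=\phi_i$.

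We claim that, for every free coordinate $(j,e)$,

$$\partial_{je}\tilde u_j=-\tilde x_e.\tag{3}$$

Let $h=1/m$ and $Q_m(z)=\big(u_j(z)-u_j(z+h\mathbf 1_{je})\big)/h$. Applying (F1) in both directions gives

$$0\le x_e(z)-Q_m(z)\le x_e(z)-x_e(z+h\mathbf 1_{je}).$$

The right side sums to at most $1$ along each grid line in direction $(j,e)$. Only $O(m^{|J|-1})$ such lines meet the support of a test function $\psi$. Using this and then summing by parts, we get

$$S_m(x_e\psi)=S_m(Q_m\psi)+O(1/m)=S_m(u_j\,\partial_{je}\psi)+O(1/m).$$

Taking limits proves (3).

If $(j,e)$ and $(k,e)$ are both free, (F2) gives $\partial_{je}\phi_j=\partial_{ke}\phi_k$. With (3), this yields

$$\partial_{je}\tilde D_j=\partial_{ke}\tilde D_k.\tag{4}$$

**Step 3: the induction.** We show that $\tilde D_i=0$ for all $i\in C$ on every $(L,R)$-slice. We use induction on $(|L|,|R|)$ in lexicographic order. When $R=C$, a slice is a single point. So the case $(E,C)$ is the proposition.

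Fix $(L,R)$. The induction hypothesis gives three facts about all $(L,R)$-slices.

*The supports are bounded.* Suppose a free coordinate satisfies $z_{je}\ge K$. Then $e$ is dead, so the point $z$ is an $(L\setminus\{e\},C)$-slice. Hence $D_i(z)=0$ for all $i$. Thus every $\tilde D_i$ vanishes outside $[0,K]^J$.

*A frozen agent $i$ has $\tilde D_i=0$.* Let $J'=\{(i,e):i\in e\in L\}$, and let $y\in[0,\infty)^{J'}$ denote these coordinates. Keep the other fixed coordinates unchanged. Each $y$ gives an $(L,R)$-slice, and together these form an $(L,R\setminus\{i\})$-slice.

Fix a test function $\psi$ on $\Omega_J$ and put $G_m(y)=S_m(D_i(y,\cdot)\psi)$. By (F1) and (F2), $D_i$ is 2-Lipschitz in each coordinate of $y$. So the $G_m$ are uniformly bounded and uniformly Lipschitz. They therefore converge along $\mathcal U$, uniformly on compact sets, to a continuous function $G$. The value $G(y)$ is $\int\tilde D_i\psi$ on the slice given by $y$.

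For every test function $\chi$ on $\Omega_{J'}$,

$$\int G\chi=\lim_{\mathcal U}S_m(G_m\chi)=\lim_{\mathcal U}S_m\big(D_i\cdot(\chi\otimes\psi)\big)=0,$$

where the last equality is the hypothesis for $(L,R\setminus\{i\})$. By continuity, $G(y)=0$ for every $y$, including those with zero coordinates. As $\psi$ is arbitrary, the claim follows.

*An unfrozen agent $j$ who shares a link $e\in L$ with a frozen agent $i$ has $\tilde D_j\ge0$.* For $h>0$, (F1) gives

$$h\,x_e(z)\ge u_i(z)-u_i(z+h\mathbf 1_{ie}).$$

By the previous fact, $\tilde u_i=\phi_i$ on the present slice and on its translate by $h\mathbf 1_{ie}$. Averaging and using (F2), we get

$$h\,\tilde x_e(z)\ge\phi_i(z)-\phi_i(z+h\mathbf 1_{ie})=\phi_j(z)-\phi_j(z+h\mathbf 1_{je}).$$

Divide by $h$ and let $h\downarrow0$ to obtain $\tilde x_e\ge-\partial_{je}\phi_j$. By (3), $\partial_{je}\tilde D_j\le0$. Since $\tilde D_j$ vanishes for $z_{je}>K$, it is nonnegative.

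**Step 4: closing the induction.** Let $H$ be the graph on $C\setminus R$ that joins two agents if they share a link of $L$. The functions $\tilde D_j$ on its vertices have bounded support and satisfy (4). They sum to zero, because the frozen agents' terms vanish. It remains to check condition (i) or (ii) of Proposition 1.

Assume (a). If $L=E$ and $R=\emptyset$, then $H$ is connected and (i) applies. Otherwise, let $A$ be a component of $H$.

- If $A=C$, then $R=\emptyset$, so $L\ne E$. Any member $j$ of a link in $E\setminus L$ has $\tilde D_j\ge0$ by (a).
- If $A\ne C$, some link $e\in E$ contains an agent $j\in A$ and an agent $i\notin A$. If $e\notin L$, then $\tilde D_j\ge0$ by (a). If $e\in L$, then $i$ is frozen, and $\tilde D_j\ge0$ by Step 3.

So (ii) applies.

Now assume (b), and let $B$ be a component of the network $L$ on $C$. All links leaving $B$ are dead, so $\sum_{j\in B\setminus R}\tilde D_j=0$. Restrict $H$ to $B\setminus R$. If $B$ has no frozen agent, this graph is connected and (i) applies. Otherwise, each of its components shares a link of $L$ with a frozen agent, and (ii) applies by Step 3. ∎

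*Proof of Theorem 2.* Using only (F1)–(F5), we show that $D(z)=0$ for all $z\in[0,\infty]^I$. We use induction on $|E(z)|$.

Let $C$ be a component of $E(z)$. If $C$ is a single agent, (F4) gives the claim for her. Otherwise, let $E$ be the set of links of $E(z)$ inside $C$. Let the coordinates of these links vary over $[0,\infty)$, and keep all others fixed. Every resulting point $y$ has $E(y)=E(z)$, so $\sum_{i\in C}D_i(y)=0$.

Suppose $e\in E$ is dead at $y$ and $i\in e$. The network $E(y^{ie})$ has fewer links. So (F3) and the induction hypothesis give

$$u_i(y)\ge u_i(y^{ie})=\phi_i(y^{ie})=\phi_i(y).$$

This is condition (a) of Proposition 2. Hence $D_i(z)=0$ for all $i\in C$, which completes the induction. Taking $z=0$ proves the theorem. ∎

Theorem 2 has three immediate consequences.

First, no other division can be implemented, whatever the subsidy. For example, let a seller have one item and two neighbors who both value it at $1$, with zero costs. The core contains only $(1,0,0)$, whereas $\phi=(\frac23,\frac16,\frac16)$. Core payoffs satisfy FD. So no IC diffusion auction with private link costs always gives utilities in the core.

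Second, the probability of trade is forced as well. By (F1), $x_e=-\partial\phi_i/\partial c_{ie}$ wherever this derivative exists and $c_{ie}$ can be varied in both directions. Let costs range over $[0,\infty]$, and take a chain of $n$ agents from the seller to the only interested buyer. If all costs are positive and the surplus is positive, every IC and FD mechanism uses each link with probability exactly $1/n$. In particular, it must randomize.

Third, scaling down the total gives no extra freedom. Suppose an IC mechanism distributes exactly an $\epsilon$ fraction of each component's optimal welfare, where $0<\epsilon\le1$. Then (F1)–(F5) hold with $\epsilon\phi$ in place of $\phi$, so $u_i=\epsilon\phi_i$.

## 4 Extension to Public Networks and Approximate Division

In many markets the possible links are public. The option to hide them can then be replaced by a stronger form of FD.

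**Theorem 3.** *Suppose the network is fixed and the type spaces are closed under raising costs by finite amounts. Suppose no agent can gain by misreporting her costs, and $\sum_{i\in C}u_i(\theta)=\mathsf{SW}^*(\theta,C)$ whenever $C$ is self-contained at $\theta$. Then $u_i(\theta)=\phi_i(\theta)$ for all $i$ and $\theta$.*

*Proof.* Fix $\theta$ and a component $C$, and vary $z$ on the links inside $C$. Facts (F1) and (F2) hold as before.

If all links leaving a set $B\subseteq C$ are dead, then $B$ is self-contained at $\theta+z$. The hypothesis and (1) give $\sum_{i\in B}D_i(z)=0$. This is condition (b) of Proposition 2, and it includes the case $B=C$.

In particular, $u_i=0$ once all of $i$'s coordinates are at least $K$. Since $u_i$ is 1-Lipschitz in each of them, $|u_i|\le K|\mathcal E|$. So (F5) holds, and Proposition 2 gives $D_i(0)=0$. ∎

With a single seller, the hypothesis on self-contained sets follows from the first and fourth requirements of Gu et al.: the optimal welfare is distributed, and agents who never contribute get zero. Indeed, when $C$ is self-contained, no agent on the side without the seller ever contributes. For diffusion auctions with private link costs, these two requirements and IC therefore force the Shapley contributions, regardless of how invitations are modeled.

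We now return to the model of Section 2 and show that Theorem 2 does not depend on exact equality. Call a mechanism *$\delta$-FD* if, for every $\theta$ and every component $C$,

$$\Big|\sum_{i\in C}u_i(\theta)-\mathsf{SW}^*(\theta,C)\Big|\le\delta\,\mathsf{SW}^*(\theta,C).$$

**Theorem 4.** *For every $n$ and every $\eta>0$ there is $\delta>0$ with the following property. In every market of Section 2 with $n$ agents, every IC and $\delta$-FD mechanism satisfies*

$$|u_i(\theta)-\phi_i(\theta)|\le\eta\,\mathsf{SW}^*(\theta,V)\quad\text{for all }i\text{ and }\theta.$$

*Proof.* Suppose not. For each $m$, take a market, an IC and $(1/m)$-FD mechanism, a profile $\theta^m$ and an agent that violate the bound. There are finitely many link families on $n$ agents. Passing to a subsequence, we may assume that $\mathcal E$ and the violating agent $i$ do not depend on $m$.

An isolated agent gets zero, so by IC all utilities are nonnegative. Let $W_m=\mathsf{SW}^*(\theta^m,V)$. If $W_m$ were zero, all utilities and Shapley contributions at $\theta^m$ would be zero. Hence $W_m>0$.

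For $z\in[0,\infty]^I$, let $u^m(z)$ and $\phi^m(z)$ be the utilities and Shapley contributions at $\theta^m+W_mz$, divided by $W_m$. Let $x^m(z)$ be the probabilities of using the links at that profile. All these functions take values in $[0,2]$. They satisfy (F1)–(F3) with $K=1$, and they satisfy (F4) up to an error of $1/m$.

Take pointwise limits along a free ultrafilter. The limits satisfy (F1)–(F5) exactly. They need not be measurable, but the proof of Theorem 2 uses only these five facts. So the limits of $u_i^m(0)$ and $\phi_i^m(0)$ coincide. This contradicts $|u_i^m(0)-\phi_i^m(0)|>\eta$. ∎

## 5 Discussion

With private link costs, the Shapley contribution is the only division of each component's optimal welfare that a truthful mechanism can deliver. Three examples show that the assumptions behind this statement are needed.

- **Costs at both ends.** Let two agents share a link of public value $1$, and let only the first have a cost $c$. Use the link when $c<1$, and set payments so that the utilities are $((1-c)^+,0)$. This mechanism is IC and FD.
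- **The option to hide links.** On a public network, carry out the optimal outcome of each component $C$ with probability $1/|C|$. In that event, pay each member the reported net value of the others. This is truthful and FD, and it splits each component's welfare equally. So Theorem 3 needs its stronger hypothesis.
- **Distribution by component.** The same rule with $V$ in place of $C$ is IC even when links can be hidden. It distributes $\mathsf{SW}^*(\theta,V)$ equally, and so it pays isolated agents.

Our results concern which utilities are attainable, and they do not remove the need for subsidies. On the chain with one interested buyer, RCM needs an expected subsidy of $(n-1)/n$ times the optimal welfare.

The proof of Theorem 4 is by compactness and gives no usable value of $\delta$. A quantitative version would show how much freedom a designer gains by withholding a small part of the welfare. We leave the following question open:

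*For a fixed number of agents, can $\delta$ in Theorem 4 be taken polynomial in $\eta$?*
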